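# The Logarithmic Price of Representation Selection in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit problem may come with $M$ realizable linear representations, and the regret of LinUCB can differ widely among them. The LEADER algorithm of Papini et al. (2021) matches the best of the $M$ regret *bounds*, up to a dependence on $\ln M$ that comes from a union bound. We ask what it costs to match the best of the $M$ *actual regrets*, up to an additive constant, at every horizon and for every context distribution. We first show that LEADER can lose an arbitrarily large factor, already for $M=2$. We then prove that every algorithm loses a factor $\Omega(\ln M)$, even with two actions and even when all representations are "good" in the sense that gives constant regret. Finally, we give an algorithm that loses only $O(\ln M)$ when the regret of LinUCB is maximized over an arbitrarily small neighborhood of the instance. A variant loses $O(\ln N)$ against the exact regret, where $N$ is the number of context-action pairs. The lower bound shows that both factors are optimal.

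## 1 Introduction

In a linear contextual bandit, the learner repeatedly sees a random context, chooses an action, and receives a noisy reward whose mean is linear in known features. The same rewards can be linear in many feature maps, and the choice matters. In particular, LinUCB has constant regret when the features of the optimal actions span the whole space, a property known as the HLS condition (Hao et al., 2020; Papini et al., 2021). The best map depends on the unknown rewards and context distribution. Papini et al. (2021) therefore proposed LEADER, which takes $M$ realizable representations and scores each action by the smallest of its $M$ upper confidence bounds.

They summarize their guarantee as matching LinUCB on the best representation up to a factor $\ln M$. Their theorem, however, compares upper bounds, and their own motivating example shows that representations with the same standard parameters can have very different regrets. This leaves open whether any algorithm tracks the actual regret of the best representation. It also leaves open whether any dependence on $M$ is needed, since every additional realizable representation gives the learner more correct information.

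We answer both questions by studying the competitive ratio of representation selection. **1)** We construct two representations in dimension two for which the ratio of LEADER is arbitrarily large. **2)** We prove that the ratio of every algorithm is $\Omega(\ln M)$, on instances where all $M$ representations are HLS. The factor is multiplicative and has nothing to do with union bounds: the learner must pay for information before it knows which rare contexts will need it. **3)** We give an algorithm that matches this lower bound, including when the regret of the best representation is constant.

**Related work.** Tirinzoni et al. (2022) extend constant-regret representation selection beyond LinUCB, again comparing with regret bounds. Tirinzoni et al. (2023) characterize the coefficient of $\ln n$ in the optimal regret for a fixed instance. They show that, when all representations are known to be realizable, it is never larger than for any single one. In that limit, selection is free. The coefficient ignores the probabilities of the contexts, and Hao et al. (2020) already noted that it may misrepresent problems with rare contexts. Our guarantees are uniform in these probabilities.

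General model-selection methods (Agarwal et al., 2017; Pacchiano et al., 2020) pay a polynomial in $M$ and an overhead of order $\sqrt n$. This includes methods that compete with realized regrets (Pacchiano et al., 2024). They address a harder problem, since their base algorithms may fail altogether.

We borrow several ideas from online algorithms. The binary-tree adversary is standard in online set cover (see Alon et al., 2009), and Anand et al. (2022) prove that online covering with $M$ suggested solutions has competitive ratio $\Theta(\ln M)$. Spreading weight over the candidates that remain within a growing budget goes back at least to Azar et al. (1993), and we take covering by entropic projection from Buchbinder et al. (2019). Our contribution is the reduction, in both directions, between such problems and the expected regret of unmodified LinUCB under i.i.d. contexts. The role of informative suboptimal actions, and the pattern of warm-up, planned exploration and testing, come from Lattimore and Szepesvári (2017).

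## 2 Preliminaries

There is a finite context set $\mathcal X$ and there are $K\ge2$ actions. Let $\mathcal P$ be the set of context-action pairs and $N=|\mathcal P|$. In round $t$ the learner sees $x_t\sim\rho$, drawn independently, plays $a_t$, and receives $\mu(x_t,a_t)$ plus independent $\mathcal N(0,1)$ noise. We write $\Delta(p)$ for the gap of a pair $p$ and $T_n(p)$ for its number of pulls in $n$ rounds. The expected regret of an algorithm $\mathfrak A$ on the instance $\nu=(\rho,\mu)$ is $R_n(\mathfrak A;\nu)=\sum_p\Delta(p)\,\mathbb E\,T_n(p)$.

The learner knows a set $\Phi$ of maps $\phi_i:\mathcal P\to\mathbb R^{d_i}$ with bounds $S_i>0$, for $i\in[M]$. All are realizable, so $\mu$ belongs to
$$\mathcal F=\{f\in\mathbb R^{\mathcal P}:\ \text{for every } i,\ f=\langle\phi_i,\theta_i\rangle\text{ for some }\|\theta_i\|_2\le S_i\}.$$
This is a compact convex neighborhood of $0$ in $W=\operatorname{span}\mathcal F$. Let $\mathcal E_\Delta$ be the set of instances with $\mu\in\mathcal F$, a unique optimal action in every context, and all positive gaps at least $\Delta$. The distribution $\rho$ is arbitrary. A representation is HLS if its optimal features, over the support of $\rho$, span $\mathbb R^{d_i}$.

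We use the version of LinUCB (Abbasi-Yadkori et al., 2011) for which Papini et al. (2021) study expected regret, with confidence schedule $t^{-3}$ and unit regularization. Let $V_{ti}=I+\sum_{s<t}\phi_i(x_s,a_s)\phi_i(x_s,a_s)^{\mathsf T}$, let $\theta_{ti}$ be the ridge estimate, and set
$$w_{ti}(p)=\|\phi_i(p)\|_{V_{ti}^{-1}},\qquad \beta_{ti}=\sqrt{\ln\det V_{ti}+6\ln t}+S_i,\qquad U_{ti}(p)=\langle\phi_i(p),\theta_{ti}\rangle+\beta_{ti}w_{ti}(p).$$
$\mathrm{LinUCB}_i$ maximizes $U_{ti}(x_t,\cdot)$. LEADER maximizes $\min_iU_{ti}(x_t,\cdot)$, with $2\ln M$ added under the square root. Ties are broken by action index.

Let $\mathcal N_\varepsilon(\nu)$ contain the instances $(\rho',\mu')$ with $\mu'\in\mathcal F$, $\|\mu'-\mu\|_\infty\le\varepsilon$ and $e^{-\varepsilon}\rho\le\rho'\le e^\varepsilon\rho$. Our two benchmarks are
$$R^\star_n(\nu)=\min_iR_n(\mathrm{LinUCB}_i;\nu),\qquad R^\star_{n,\varepsilon}(\nu)=\min_i\sup_{\nu'\in\mathcal N_\varepsilon(\nu)}R_n(\mathrm{LinUCB}_i;\nu').$$

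**Definition 1.** An algorithm $\mathfrak A$ is *$\alpha$-competitive* on $\Phi$ if, for every $\Delta>0$, there is $B<\infty$ such that
$$R_n(\mathfrak A;\nu)\le\alpha R_n^\star(\nu)+B\qquad\text{for all }n\ge1\text{ and }\nu\in\mathcal E_\Delta .$$
It is *locally $\alpha$-competitive* if this holds with $R^\star_{n,\varepsilon}$ for every $\varepsilon>0$, where $B$ may depend on $\varepsilon$.

The local requirement is the weaker one, and our negative results hold for it. Below, $c$ and $C$ are universal positive constants. The constant $B$ may depend on $\Phi,\Delta,\varepsilon$, but never on the instance or the horizon. All three may change from line to line.

We repeatedly use the fact that the indices of LinUCB are optimistic with some margin.

**Lemma 1.** *There is a random time $t^\star$, with expectation bounded by a function of $N$, such that under any sampling rule, for all $t>t^\star$, $i$ and $p$,*
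$$\mu(p)+\tfrac15\sqrt{\ln t}\;w_{ti}(p)\ \le\ U_{ti}(p)\ \le\ \mu(p)+2\beta_{ti}w_{ti}(p).\tag{1}$$
*This also holds for the indices of LEADER. On $\mathcal E_\Delta$, $\mathrm{LinUCB}_i$ satisfies $T_n(p)\le t^\star+B\ln(en)$ for every suboptimal $p$.*

The proof is in App. A. Taking $\varepsilon=\Delta/4$, it follows that every locally competitive algorithm has regret $O(\ln n)$ uniformly on $\mathcal E_\Delta$.

## 3 The Cost of Mixing Confidence Bounds

A tighter confidence bound can rule out an action that would have been a cheap source of information. As a result, LEADER can be much worse than LinUCB on each of its representations.

**Proposition 1.** *For every $\alpha$, there are two representations of dimension two, with four contexts and two actions, on which LEADER is not locally $\alpha$-competitive.*

In the example, action $0$ always has zero features. For a small $\gamma>0$, action $1$ has the following features and rewards.

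| | $x^0$ | $x^1$ | $x^2$ | $x^3$ |
|---|---|---|---|---|
| $\phi_1$ | $e_1$ | $e_2$ | $-e_1$ | $\gamma e_2$ |
| $\phi_2$ | $e_1$ | $-e_1$ | $e_2$ | $\gamma e_2$ |
| $\mu$ | $1$ | $-1$ | $-1$ | $-\gamma$ |

$\mathrm{LinUCB}_i$ explores at $x^i$, which also settles $x^3$, and has regret $O(\ln n)$ uniformly in $\gamma$. Under LEADER, each representation blocks the exploration of the other. The learner must then explore at $x^3$, at cost $\Omega(\gamma^{-1}\ln n)$. The proof is in App. B.

## 4 A Lower Bound with *Good* Representations

The failure above is specific to LEADER. Our main result identifies a loss that no algorithm avoids.

**Theorem 1.** *Let $M=2^k$ with $k$ sufficiently large. There are a set $\Phi$ of $M$ representations with $K=2$ and $N\le CM^4$, numbers $\Delta,\varepsilon>0$, and instances $\nu_{b,\tau}\in\mathcal E_\Delta$, for $b\in\{0,1\}^k$ and $\tau\ge1$, with the following properties.*

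1. *All the instances have the same reward function, and every representation is HLS on each of them.*
2. *For all large $\tau$, we have $R^\star_{n,\varepsilon}(\nu_{b,\tau})\le CM^4\tau$ for every $b$ and $n$.*
3. *If $\mathfrak A$ has regret $O(\ln n)$ uniformly on $\mathcal E_\Delta$, then for all large $\tau$ there are $b$ and $n$ with $R_n(\mathfrak A;\nu_{b,\tau})\ge c\,kM^4\tau$.*

*Consequently, every locally $\alpha$-competitive algorithm on $\Phi$ has $\alpha\ge c\ln M$.*

The consequence follows by letting $\tau\to\infty$. Other values of $M$ are obtained by repeating representations.

**Proof sketch (full proof in App. C).** Representations are the leaves of a binary tree. Each leaf has frequent *source* contexts, whose suboptimal actions are informative about all its ancestors. Increasingly rare *request* contexts reveal a path, one node at a time. Each request forces the learner to buy information below its node before the next node is revealed. At least half of that information can be made to lie off the path, and this happens $k-1$ times. In contrast, LinUCB with the right leaf's representation makes a single purchase that serves the whole path.

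Two obstacles separate this from online set cover. First, the confidence needed at a context keeps growing with its number of visits, so one early purchase would not remain sufficient. We use geometric logarithmic time scales, and end each request by introducing a cheap *hint*. Second, LinUCB never plays an action merely because it is informative. We give each representation extra coordinates that induce the purchase, and introduce *cleaner* contexts that later stop it. Hints and cleaners inform through suboptimal actions. They are therefore played rarely and do not inflate the determinant in $\beta_{ti}$.

**Comparison with existing bounds.** The asymptotic lower bounds of Hao et al. (2020) and Tirinzoni et al. (2023) vanish on these instances, because the representations are HLS. Theorem 1 concerns the size of the constant regret. It does not assert that the union-bound term in the analysis of LEADER is needed. It shows that, for actual regrets, the promised factor $\ln M$ cannot be improved.

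## 5 Competitive Representation Selection

For an allocation $\eta\in[0,\infty)^{\mathcal P}$, define its information about $p$ by
$$I_\eta(p)=\inf\Big\{\sum_{p'}\eta(p')f(p')^2:\ f\in W,\ f(p)=1\Big\},\qquad\inf\emptyset=\infty .$$
This is monotone, concave and positively homogeneous in $\eta$, and $I_\eta(p)\ge\eta(p)$. If $I_\eta(p)>0$, least squares over $W$ with fixed sample counts $\eta$ gives an unbiased Gaussian estimate of $\mu(p)$ with variance $1/I_\eta(p)$.

Concavity means that an average of adequate exploration plans is adequate. We therefore combine the *allocations* of the $M$ algorithms. The next lemma, proved in App. D.1, shows that they are adequate.

**Lemma 2.** *For every $\Delta>0$ there is $v_0=v_0(\Phi,\Delta)$ with the following property. Let $\nu\in\mathcal E_\Delta$, $v=t\rho(x)\ge v_0$, and $R_t(\mathrm{LinUCB}_i;\nu)\le\sqrt v$. Then the allocation $\eta=\mathbb E\,T_t$ of $\mathrm{LinUCB}_i$ satisfies $I_\eta(x,a)\ge\ln v/(100\Delta(x,a)^2)$ for every suboptimal $a$.*

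### 5.1 The BLEND Algorithm

BLEND runs in episodes $q=1,2,\dots$. Each episode discards earlier data and restarts the clock. Set $h=2^q$, $m=Kh^4$ and $\Lambda=256\cdot600$. An episode follows five rules.

1. **Warm-up.** During the first $Kq^4$ visits to $x$, play each action $q^4$ times. Among the $f\in W$ that agree with $\tilde\mu$ on contexts whose warm-up finished earlier, choose one closest in sup norm to the empirical means at $x$. Set $\tilde\mu(x,\cdot)=f(x,\cdot)$ and $\hat\mu=(1-q^{-1/2})\tilde\mu$. Let $\hat\pi$ and $\hat\Delta$ be the greedy policy and gaps of $\hat\mu$. Call $(x,a)$ *paid* if $a\ne\hat\pi(x)$. End the episode if a paid pair has $\hat\Delta<1/q$.

2. **Frequencies.** At its $m$-th visit, in round $t$, context $x$ becomes *known*, with weight $\hat\rho(x)=m/t$. Define $\operatorname{cost}(\eta)=\sum\hat\Delta(p)\eta(p)$, summing over paid pairs of known contexts.

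3. **Plan.** For each $v\in\{m^4,2m^4,4m^4,\dots\}$, the $v$-th visit to $x$, in round $t$, calls a planner with horizon $t'=\lfloor t/\sqrt v\rfloor$. Given $\eta$, let $\eta^+$ equal $\eta$ on paid pairs of known contexts, $2t'\hat\rho(x')$ at $(x',\hat\pi(x'))$ for known $x'$, and zero elsewhere. Call $\eta$ *sufficient* if
$$I_{\eta^+}(x,a)\ge\frac{\ln v}{600\,\hat\Delta(x,a)^2}\quad\text{for all }a\ne\hat\pi(x).$$
The planner either ends the episode or raises a target allocation $z$, aiming to make it sufficient.

4. **Play.** After the warm-up at $x$, play a paid pair $(x,a)$ if $x$ is known and that pair has fewer than $\Lambda z(x,a)$ post-warm-up pulls. Otherwise play $\hat\pi(x)$.

5. **Test.** For each $v$ as above, at the $2v$-th visit to $x$, let $\eta$ be the post-warm-up counts. End the episode unless, for every $a\ne\hat\pi(x)$:
   - (a) both $I_\eta(x,a)$ and $I_\eta(x,\hat\pi(x))$ are at least $256\ln v/\hat\Delta(x,a)^2$;
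   - (b) the least-squares estimate of $\mu(x,\hat\pi(x))-\mu(x,a)$ from these samples is at least $\hat\Delta(x,a)/2$.

We consider two planners.

*Averaging.* Initially $z=\zeta^1=\dots=\zeta^M=0$. At a call, compute the expected counts $\eta^i$ of $\mathrm{LinUCB}_i$ over $t'$ simulated rounds, with rewards $\hat\mu$ and with known contexts drawn proportionally to $\hat\rho$. Set $\zeta^i\leftarrow\max(\zeta^i,\eta^i)$ coordinatewise. The *survivors* are $\mathcal S=\{i:\operatorname{cost}(\zeta^i)\le h\}$. End the episode if there are none. Otherwise set
$$z\leftarrow\max\Big(z,\ \frac1{|\mathcal S|}\sum_{i\in\mathcal S}\zeta^i\Big).$$

*Projection.* Maintain $y\in\mathbb R_+^{\mathcal P}$, initially $1/N$ everywhere, and let $z(p)=hy(p)/\hat\Delta(p)$ on paid pairs of known contexts. At a call, replace $y$ by the minimizer of
$$\mathrm D(y'\|y)=\sum_p\big(y'(p)\ln(y'(p)/y(p))-y'(p)+y(p)\big)$$
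over those $y'$ whose allocation is sufficient. End the episode if $\sum_py(p)>2(1+\ln N)$.

**Regret bound.** Neither version uses $\Delta$, $\varepsilon$, $\rho$ or the horizon.

**Theorem 2.** *On every $\Phi$, BLEND with averaging is locally $C(1+\ln M)$-competitive, and BLEND with projection is $C(1+\ln N)$-competitive.*

The proof is in App. D.2.

### 5.2 Discussion

By Theorems 1 and 2, the optimal local ratio over sets of $M$ representations is $\Theta(\ln M)$. The optimal exact ratio over problems with $N$ pairs is $\Theta(\ln N)$, and it is $\Theta(\ln M)$ over problems with $N\le CM^4$. Since the additive term is independent of $n$, the projection version has bounded regret whenever any $\mathrm{LinUCB}_i$ does.

Averaging needs the local benchmark because it simulates LinUCB on an estimated instance. For the exact benchmark with $N$ superpolynomial in $M$, our bounds leave a gap between $\ln M$ and $\ln N$. BLEND is meant to establish attainability: its constants are large, and we make no claim of computational efficiency.

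## 6 Conclusion

Matching the actual regret of LinUCB on the best realizable representation has a logarithmic multiplicative price, even when every candidate is good. Taking the minimum of confidence bounds does not attain this price, while averaging exploration plans does. It remains open whether the ratio $O(\ln M)$ is attainable against the exact benchmark for every $N$, and whether the upper bounds extend to infinite context spaces.

# Appendix

## A Preliminary Results (Proof of Lemma 1)

Draw the noise for the successive pulls of each pair in advance. Let $G_p(j)$ be the sum of the first $j$ noise terms of $p$, and define
$$Z_t=\sum_p\max_{1\le j\le t}G_p(j)^2/j,\qquad t^\star=\sup\{t\ge1:Z_t>5\ln t\}.$$
The Gaussian maximal inequality, applied on geometric blocks of ratio $1.05$, gives
$$\mathbb P\Big(\max_{j\le t}G_p(j)^2/j>u\Big)\le2(1+\log_{1.05}t)\,e^{-u/2.1}.$$
Since $0.45<1/2.1$, independence across pairs gives $\mathbb Ee^{0.45Z_t}\le(C\ln(et))^N$. By Markov's inequality,
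$$\mathbb Et^\star\le\sum_tt\,(C\ln(et))^N\,t^{-2.25}<\infty.$$

We have $\theta_{ti}-\theta_i=V_{ti}^{-1}\big(\sum_p\phi_i(p)G_p(T_{t-1}(p))-\theta_i\big)$. Cauchy–Schwarz therefore gives
$$|\langle\phi_i(p),\theta_{ti}-\theta_i\rangle|\le(\sqrt{Z_t}+S_i)\,w_{ti}(p).$$
This proves (1), because $\sqrt6-\sqrt5>1/5$.

By (1), after $t^\star$, $\mathrm{LinUCB}_i$ plays a suboptimal pair $p$ only if
$$2\beta_{ti}w_{ti}(p)\ge\Delta(p).\tag{2}$$
If pairs with feature vector $\pm\phi_i(p)$ have been played $j$ times in total before round $t$, then
$$w_{ti}(p)^2\le1/j.\tag{3}$$
Together with $\beta_{ti}^2\le B\ln(et)$, these give the bound on $T_n(p)$. ∎

## B Analysis of LEADER (Proof of Proposition 1)

Take $\gamma\le1$, uniform $\rho$, $\theta_1=\theta_2=(1,-1)$ and $S_1=S_2=2$. Here and in App. C, "pulling $x$" means playing action $1$ at $x$, and we write $x$ for that pair. Action $0$ has index zero.

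Consider $\mathrm{LinUCB}_i$ on any instance in $\mathcal N_{1/2}(\nu)$. The gaps at $x^0,x^1,x^2$ lie in $[1/2,3/2]$. By (2) and (3), the expected number of mistakes there is at most $C\ln(en)$. Since $U_{ti}(x^3)=\gamma U_{ti}(x^i)$, the algorithm would pull $x^3$ in exactly the rounds in which it would pull $x^i$. Contexts are independent of the past, so $\mathbb ET_n(x^3)\le e\,\mathbb ET_n(x^i)$. Thus $R^\star_{n,1/2}(\nu)\le C\ln(en)$.

Now consider LEADER on $\nu$. After $t^\star$ it pulls $x^0$ at every visit. By (1) and (3), $U_{t2}(x^1)$ and $U_{t1}(x^2)$ tend to $-1$ almost surely. Hence $x^1$ and $x^2$ are pulled finitely often.

Both design matrices are diagonal. If LEADER declines to pull $x^3$ at a visit $t>t^\star$, then (1) gives, for some $i$,
$$1+T_{t-1}(x^i)+\gamma^2T_{t-1}(x^3)\ge(\ln t)/25 .$$
Almost surely, for large $n$, context $x^3$ occurs at least $n/16$ times in $(n/2,n]$. Either all these visits are pulls, or the last display applies at one of them. So $\liminf_nT_n(x^3)/\ln n\ge1/(25\gamma^2)$ almost surely. Fatou's lemma gives
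$$\liminf_nR_n(\mathrm{LEADER};\nu)/\ln n\ge1/(25\gamma).$$
Choosing $\gamma$ small completes the proof. ∎

## C The Lower Bound (Proof of Theorem 1)

Throughout, $M$ is fixed and larger than a universal constant, and $\tau$ is large in terms of $M$. Constants $B$ do not depend on $\tau$.

### C.1 Construction

Set
$$D=M^3,\qquad\gamma=M^{-7},\qquad a_0=10^{-6},\qquad A_l=\sqrt{a_0D2^{-l}},\qquad s_l=2^l\tau .$$
Then $4\le A_l\le\sqrt D$ for $1\le l\le k$.

Nodes are binary strings of length at most $k$, the root is $\emptyset$, and $b_{\le l}$ is the length-$l$ prefix of a leaf $b$. Let $J=\{\pm1\}^k\times[M^2]$, so $|J|=D$. For $j\in J$, let $\sigma_l(j)$ be its $l$-th sign, and let $\sigma_0(j)=1$. The vectors $\sigma_0,\dots,\sigma_k\in\mathbb R^J$ are orthogonal. For $y\in\mathbb R^J$, put
$$\bar y_l=\langle\sigma_l,y\rangle/D,\qquad y^\perp=y-\sum_{l=0}^k\bar y_l\sigma_l .$$

Action $0$ has zero features everywhere. We specify the features of action $1$ by writing its reward as a linear function of the parameter. The second column below defines a common model with parameter $g=(g_u)$, indexed by nodes. Representation $\phi_b$ has parameter $(y,(g_u)_{u\ne b})$. It uses the common model except for the replacements in the third column. In the table, $b'$ is any leaf, $j\in J$, and $u$ is any node of length $l\ge1$.

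| Context | Common model | Replacement in $\phi_b$ | Weight in $\rho_{b,\tau}$ |
|---|---|---|---|
| source $(b',j)$ | $\frac1M\sum_{r=0}^k\sigma_r(j)g_{b'_{\le r}}$ | $y_j/M$, if $b'=b$ | $1$ |
| cleaner $j$ | $g_\emptyset$ | $\bar y_0+Dy_j^\perp$ | $e^{-s_1}$ |
| request $u$ | $\gamma(g_\emptyset+A_lg_u)$ | $\gamma(\bar y_0+A_l\bar y_l)$, if $u=b_{\le l}$ | $e^{-s_l}$ if $u=b_{\le l}$, else $0$ |
| hint $u$ | $g_\emptyset+Dg_u$ | $\bar y_0+D\bar y_l$, if $u=b_{\le l}$ | $e^{-2s_l}$ if $u=b_{\le l}$, else $0$ |

Each listed context also has a *mirror* context, with negated features and weight $e^{-4s_k}$. The distribution $\rho_{b,\tau}$ is proportional to the weights. There are $O(M^4)$ contexts.

Taking $y=\sum_lg_{b_{\le l}}\sigma_l$ shows that every $\phi_b$ realizes the common model. With $S_b=2\sqrt D$, the common model lies in $\mathcal F$ whenever $\|g\|_2^2\le2$.

Let $\mu$ correspond to $g_\emptyset=-1$ with all other coordinates zero, and set $\nu_{b,\tau}=(\rho_{b,\tau},\mu)$. For $u$ of length $l\ge1$, the alternative $\mu^u$ changes $g_u$ to $2/A_l$. This changes the reward of request $u$ from $-\gamma$ to $\gamma$. All gaps of $\mu$ and $\mu^u$ are at least $\Delta:=\gamma$. Set $\varepsilon=\gamma/2$.

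Under $\mu$, action $1$ is optimal exactly at the mirrors. In any $\phi_{b'}$, the sources of leaf $b'$ span the $y$ coordinates. The other sources span the $g$ coordinates, since every node other than $b'$ lies on the path to another leaf. All mirrors have positive probability, so every representation is HLS. This proves part 1.

### C.2 Regret of the Best Representation

Run $\mathrm{LinUCB}_b$ on any $(\rho',\mu')\in\mathcal N_\varepsilon(\nu_{b,\tau})$. Then $\mu'(x)/\mu(x)\in[1/2,3/2]$, and $\rho'(x)$ is within a factor $B$ of the weight of $x$. All estimates below are uniform over this neighborhood. By (1), mirrors are always pulled after $t^\star$. Let $\bar t=\lceil\tau^2e^{4s_k}\rceil$, so $\ln\bar t\le5M\tau$.

**Rounds after $\bar t$.** Let $t>\bar t$. Suppose $t^\star\le t/2$ and each mirror occurs at least $te^{-4s_k}/B$ times in $(t/2,t)$. By (3), every $x$ then satisfies
$$\beta_t^2w_t(x)^2\le Be^{4s_k}(\ln t)/t\le B/\tau .$$
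For large $\tau$, (2) excludes a mistake. By Chernoff's bound, the expected number of mistakes after $\bar t$ is at most
$$2\,\mathbb Et^\star+\sum_{t>\bar t}N\exp(-te^{-4s_k}/B)\le B.$$

**A typical event.** By Lemma 1, the number of mistakes up to $\bar t$ is always at most $B(t^\star+\tau)$. An event of probability $o(1)$ thus contributes $o(\tau)$ to the expected regret. By Markov's and Chernoff's inequalities, the following hold together with probability $1-o(1)$:

- $t^\star\le\tau$, and mirrors occur at most $\tau^3$ times up to $\bar t$.
- Only sources occur up to time $e^\tau$, and each occurs at least $\tau^2$ times in $(e^\tau/2,e^\tau]$.
- Each cleaner or hint of weight $e^{-s}$ occurs at least $\tau^2$ times in $(e^{2s}/2,e^{2s}]$.

We work on this event. Up to $\bar t$, at most $B\tau^3$ nonzero features are played, so $\ln\det V_t\le B\ln\tau$. Therefore
$$\beta_t^2\le7\max(\ln t,\tau)\le35M\tau\qquad(t\le\bar t).\tag{4}$$

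All the listed windows end by $\bar t$, and there are fewer than $\tau^2$ mistakes by then. Hence each of the listed contexts receives action $0$ at least once in its window. At that round $U_t(x)\le0$ and $\ln t\ge\tau-1$, so (1) gives
$$w_t(x)\le8|\mu(x)|/\sqrt\tau.\tag{5}$$
Widths never increase, so (5) continues to hold afterwards.

Write $\|\cdot\|_t$ for the $V_t^{-1}$-norm of a linear function of the parameter. Up to time $e^\tau$, the matrix $V_t$ is block diagonal and its $y$ block is diagonal. By (5), $\|y_j\|_t\le8/\sqrt\tau$ for every $j$ at $t=\lfloor e^\tau\rfloor$. Thus, at that time and all later times,
$$\|\bar y_l\|_t\le8/\sqrt{D\tau}\qquad(0\le l\le k).\tag{6}$$
Applying (5) to hints and cleaners, and using (6) for $\bar y_0$, gives
$$\|\bar y_l\|_t\le\frac{16}{D\sqrt\tau}\quad(l\ge1,\ \ln t>4s_l),\qquad\quad\|y_j^\perp\|_t\le\frac{16}{D\sqrt\tau}\quad(\ln t>4\tau).\tag{7}$$

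**Requests.** Requests occur only after $e^\tau$. By (2), pulling request $b_{\le l}$ requires
$$\beta_t\big(\|\bar y_0\|_t+A_l\|\bar y_l\|_t\big)\ge1/4 .$$
If $\ln t\le4s_l$, then (4) and (6) bound the left side by $16\sqrt{28a_0}<1/4$. If $\ln t>4s_l$ and $t\le\bar t$, then (4), (6) and (7) bound it by $24\sqrt{35}/M<1/4$. So no request is pulled.

**Sources of leaf $b$.** For $e^{4\tau}<t\le\bar t$, write $y_j=y_j^\perp+\sum_l\sigma_l(j)\bar y_l$. Then (4), (6) and (7) give $\beta_t\|y_j\|_t\le Ck/M<1/4$, so these sources are no longer pulled. Before then, $\beta_t^2\le28\tau$, so by (2) and (3) each is pulled at most $CM^2\tau$ times. There are $D$ of them, with gaps at most $3/(2M)$. They cost at most $CM^4\tau$.

**Other contexts.** The remaining sources have at most $M2^k=M^2$ distinct feature vectors. By (2)–(4), each vector is played at most $CM^3\tau$ times, for a total cost of at most $CM^4\tau$. Each of the $D+k$ cleaners and hints of positive weight is pulled at most $CM\tau$ times, which also costs at most $CM^4\tau$. Mistakes at mirrors cost at most $3t^\star/2\le3\tau/2$. This proves part 2.

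### C.3 Regret of an Arbitrary Algorithm

Here $B$ may also depend on the constant in the assumed logarithmic bound. Let $t_l=\lceil e^{3s_l/2}\rceil$ and $n=t_k$. We may assume
$$R_n(\mathfrak A;\nu_{b,\tau})\le kM^4\tau\quad\text{for every }b,\tag{8}$$
since otherwise there is nothing to prove.

For $u=b_{\le l}$ with $l\ge1$, let $\rho_u$ be $\rho_{b,\tau}$ conditioned on the contexts of weight at least $e^{-s_l}$. These are the sources, the cleaners, the first $l$ requests on the path and its first $l-1$ hints. In particular, $\rho_u$ depends only on $u$. Write $\mathbb E_u$ for expectation under $(\rho_u,\mu)$.

Every other context has weight at most $e^{-2s_l}$. With probability at least $1/2$, none occurs by $t_l$. Hence every nonnegative function $Y$ of the first $t_l$ rounds satisfies
$$\mathbb E_{\nu_{b,\tau}}Y\ge\tfrac12\mathbb E_uY.\tag{9}$$

Let $X_u$ count pulls of request $u$ by time $t_l$. Let $Y_u$ count pulls, by that time, of the sources whose leaves extend $u$. Under $\rho_u$, the expected number of visits to request $u$ is $v\ge e^{s_l/2}/B$.

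Let $P$ and $P'$ be the laws of the first $t_l$ rounds under $(\rho_u,\mu)$ and $(\rho_u,\mu^u)$, and let $E=\{X_u\ge v/4\}$. Both instances belong to $\mathcal E_\Delta$. The logarithmic regret bound and Markov's inequality give $P(E)\le Bs_l/v$. Under $P'$, the event $E^c$ requires either fewer than $v/2$ visits or at least $v/4$ mistakes, so also $P'(E^c)\le Bs_l/v$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Thm. 14.2). It gives $\mathrm{KL}(P\|P')\ge s_l/3$ for large $\tau$. On the support of $\rho_u$, the two reward functions differ only at request $u$ and at the sources below $u$. By the chain rule,
$$2\gamma^2\,\mathbb E_uX_u+\frac{2}{M^2A_l^2}\,\mathbb E_uY_u\ge\frac{s_l}3 .$$
Since $A_l^2s_l=a_0M^3\tau$ at every level, this reads
$$\gamma^2M^2A_l^2\,\mathbb E_uX_u+\mathbb E_uY_u\ge a_0M^5\tau/6 .$$
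By (8) and (9), $\gamma\,\mathbb E_uX_u\le2kM^4\tau$. The first term is therefore at most $2ka_0M^2\tau$, and
$$\mathbb E_uY_u\ge Q:=a_0M^5\tau/12\qquad\text{for every node }u\ne\emptyset .$$

Now construct $b$, starting with an arbitrary first bit. Given $u=b_{\le l}$ with $l<k$, one child of $u$ accounts for at least $Q/2$ of $\mathbb E_uY_u$. Continue to the other child. By (9), the sources below each abandoned child receive at least $Q/4$ expected pulls under $\nu_{b,\tau}$. The $k-1$ abandoned subtrees are disjoint, and each pull costs $1/M$. Thus
$$R_n(\mathfrak A;\nu_{b,\tau})\ge\frac{(k-1)Q}{4M}=\frac{a_0}{48}(k-1)M^4\tau .$$
This proves part 3. ∎

## D Analysis of BLEND

### D.1 Proof of Lemma 2

For large $v_0$, the following hold together with probability at least $1/2$: $t^\star\le v/8$, context $x$ occurs at least $v/2$ times by round $t$, and there are at most $v/8$ mistakes. This follows from Markov's and Chebyshev's inequalities, since the expected number of mistakes is at most $\sqrt v/\Delta$.

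On this event, let $s\le t$ be the last round in which the optimal action is played at $x$. Then $s\ge3v/8>t^\star$, and that action has already been played at least $v/4$ times at $x$. For a suboptimal $p=(x,a)$, (1) and (3) give
$$\tfrac15\sqrt{\ln s}\;w_{si}(p)\le\Delta(p)+B\sqrt{(\ln s)/v}.$$
For large $v_0$, it follows that $w_{si}(p)\le6\Delta(p)/\sqrt{\ln v}$.

Let $f=\langle\phi_i,\theta\rangle\in W$ satisfy $f(p)=1$. Cauchy–Schwarz gives $1\le w_{si}(p)^2\big(\|\theta\|_2^2+\sum_{p'}T_t(p')f(p')^2\big)$. Taking expectations,
$$\sum_{p'}\eta(p')f(p')^2\ge\frac12\Big(\frac{\ln v}{36\Delta(p)^2}-\|\theta\|_2^2\Big).\tag{10}$$

The infimum defining $I_\eta(p)$ can be restricted to a bounded set that does not depend on $\eta$. Indeed, the intersection of $\{f\in W:f(p)=1\}$ with a closed orthant is a polyhedron containing no line. Each of its points is a convex combination of its vertices plus a recession direction in the same orthant. Removing that direction increases no $|f(p')|$.

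We may therefore take $\|\theta\|_2\le B$ in (10). Since also $\Delta(p)\le B$, the claim follows for large $v_0$. ∎

### D.2 Proof of Theorem 2

Fix $\nu\in\mathcal E_\Delta$, $n$ and $\varepsilon$. For averaging, put $\Gamma=1+\ln M$ and $R=R^\star_{n,\varepsilon}(\nu)$. For projection, put $\Gamma=2(1+\ln N)$ and $R=R_n^\star(\nu)$. The threshold $q_0$ below depends only on $\Phi,\Delta,\varepsilon$.

Give each episode its own infinite sequences of contexts and noise terms. These define $\hat\mu$ and $\hat\rho$ on the support of $\rho$, whether or not the episode ends first. Set $\hat\rho=0$ elsewhere. Let $\mathcal H$ be the information in the episode's contexts and warm-up rewards.

**Step 1: The target satisfies $\operatorname{cost}(z)\le\Gamma h$ while the episode runs.** For projection, this is the stopping rule. For averaging, consider any finite number of calls. Let $\bar\zeta^i$ and $r_i$ be the values of $\zeta^i$ and $|\mathcal S|$ at the last call that $i$ survives, omitting any $i$ that survives none. Since $\zeta^i$ increases and $\mathcal S$ shrinks,
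$$z\le\sum_i\bar\zeta^i/r_i .$$
The $j$-th longest survivor has $r_i\ge j$. Hence $\operatorname{cost}(z)\le h\sum_{j\le M}1/j\le\Gamma h$.

Every paid pair has $\hat\Delta\ge1/q$. So the episode makes at most $N+\Lambda\Gamma hq$ paid pulls after warm-up.

**Step 2: Every episode has conditional expected regret at most $Bh^{16}$ given $\mathcal H$.** With test (b) disabled, the whole schedule is determined by $\mathcal H$, and the real episode follows this schedule until it ends. Given $\mathcal H$, whenever (a) holds, the estimate in (b) is therefore unbiased and Gaussian, with standard deviation at most $\hat\Delta/(8\sqrt{\ln v})$. For either fixed direction,
$$\mathbb P\big(\text{the estimate errs by at least }\hat\Delta/4\text{ in that direction}\mid\mathcal H\big)\le v^{-2}.\tag{11}$$
If $\hat\pi(x)$ is suboptimal, the test at the $2v$-th visit thus passes with probability at most $v^{-2}$. The expected number of visits to $x$ in the episode is then at most $2m^4+\sum_v2v\cdot v^{-2}\le Bh^{16}$. Adding the warm-up and the paid pulls proves the claim.

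**Step 3: A good event.** Let $\mathcal G\in\mathcal H$ be the event that both of the following hold:

- Every warm-up mean is within $1/q$ of its expectation.
- Whenever $t\rho(x)\ge m/4$, the number of visits to $x$ by time $t$ lies in $(1\pm1/q)\,t\rho(x)$.

The first condition fails with probability at most $2Ne^{-q^2/2}$. For the second, apply the maximal Bernstein inequality on dyadic ranges of $t\rho(x)$. This bounds its failure probability by $2N\sum_{j\ge0}e^{-c2^jm/q^2}$. Hence $\mathbb P(\mathcal G^c)\le Be^{-q^2/2}$, uniformly in $\rho$.

For the rest of this step and in Steps 4 and 5, assume $\mathcal G$ and $q\ge q_0$. For each set of contexts, the restriction map from $W$ onto its image has a linear right inverse. Let $\kappa$ bound the sup-norm operator norms of these finitely many inverses. If $\tilde\mu$ has error $\xi$ on the finished contexts, it has an extension in $W$ with error at most $\kappa\xi$. Its error on the next context is thus at most $\kappa\xi+2/q$. By induction, $\tilde\mu$ extends to an element of $W$ with $\|\tilde\mu-\mu\|_\infty\le B/q$.

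Now write
$$\hat\mu=(1-q^{-1/2})\,\mu+q^{-1/2}\,(\sqrt q-1)(\tilde\mu-\mu).$$
The vector $(\sqrt q-1)(\tilde\mu-\mu)$ has norm at most $B/\sqrt q$, so it belongs to $\mathcal F$. By convexity $\hat\mu\in\mathcal F$, and also $\|\hat\mu-\mu\|_\infty\le B/\sqrt q$.

The second condition gives $\hat\rho(x)\in(1\pm1/q)\rho(x)$. Let $\hat\nu$ be $(\hat\rho,\hat\mu)$ with the weights normalized. We conclude that
$$\hat\nu\in\mathcal N_\varepsilon(\nu)\cap\mathcal E_{\Delta/2},\qquad\hat\pi\text{ is optimal},\qquad\tfrac34\Delta(p)\le\hat\Delta(p)\le\tfrac43\Delta(p).$$
In particular, the warm-up rule does not end the episode.

**Step 4: The planners.** Consider a call $(x,v,t)$. Every unknown context has $\hat\rho<m/t$, and $\sqrt v\ge m^2$. Under either $\nu$ or $\hat\nu$, a fresh sequence of $t'$ contexts therefore contains only known contexts with probability at least $1/2$.

Condition the context distribution of either instance on the known contexts. In $t'$ rounds of the resulting instance:

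- (i) each known $x'$ has at most $2t'\hat\rho(x')$ expected visits;
- (ii) $x$ has $v'\ge\sqrt v/2$ expected visits, and $\sqrt{v'}\ge h$;
- (iii) if $t\le n$, the expected counts of $\mathrm{LinUCB}_i$ are coordinatewise at most twice its expected counts over $n$ rounds of the unconditioned instance.

By (i), (ii) and Lemma 2, if $\mathrm{LinUCB}_i$ has regret at most $h$ in these $t'$ rounds, then its expected counts are sufficient. Here we use $\ln v'\ge(\ln v)/3$ and $300\cdot(4/3)^2\le600$.

For averaging, every survivor's $\eta^i$ is thus sufficient. By concavity and monotonicity, so is $z$. If $h\ge3R$, the representation $i$ attaining $R$ survives every call with $t\le n$, because (iii) gives
$$\operatorname{cost}(\zeta^i)\le2R_n(\mathrm{LinUCB}_i;\hat\nu)\le2R .$$

For projection, the sufficient vectors form a nonempty closed convex set that is preserved by increasing coordinates. The projection therefore exists, is sufficient, and decreases no coordinate. Suppose $h\ge3R$. Let $\eta^\star$ be twice the expected counts of the best $\mathrm{LinUCB}_i$ over $n$ rounds of $\nu$. By (iii) and the preceding observation, $\eta^\star$ is sufficient at every call with $t\le n$. Moreover $\sum_p\hat\Delta(p)\eta^\star(p)\le8R/3\le h$.

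Hence there is a single $y^\star$ of total mass one that is sufficient at all these calls. The Pythagorean inequality for Bregman projections says that projecting onto a convex set containing $y^\star$ cannot increase $\mathrm D(y^\star\|y)$. With $Y=\sum_py(p)$, the log-sum inequality then gives
$$Y-1-\ln Y\le\mathrm D(y^\star\|y)\le\mathrm D(y^\star\|\mathbf 1/N)\le\ln N .$$
Since $\ln Y\le Y/2$, we obtain $Y\le2(1+\ln N)$.

In both cases, a planner that does not end the episode returns a sufficient $z$. If $h\ge3R$, it does not end the episode within $n$ rounds.

**Step 5: The tests pass.** After a call $(x,v,t)$, the corresponding test occurs no earlier than $3t/2$. Every context $x'$ known at time $t$ has $t\rho(x')\ge m/2$ and receives at least $t\rho(x')/4$ further visits before the test. By Step 1, at most $N+\Lambda\Gamma hq\le m/16$ of these are paid pulls.

So $\hat\pi(x')$ is played at least $t\rho(x')/8\ge2\Lambda t'\hat\rho(x')$ times in this interval. It is played only when all targets at $x'$ are met. The counts at the test therefore dominate $\Lambda z^+$, for the $z$ returned by the call. As $\Lambda=256\cdot600$, this proves (a) for paid pairs. For the greedy pair, (a) follows from its count of at least $v/16\ge256q^2\ln v$.

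Finally, $\Delta(x,a)\ge\frac34\hat\Delta(x,a)$. By (11), the conditional probability that any test (b) fails is at most $N\sum_vv^{-2}\le2Nm^{-8}$.

**Step 6: Summing over episodes.** On $\mathcal G$, only warm-up and paid pulls incur regret. By Steps 1–3, an episode $q\ge q_0$, conditionally on being started, has expected regret at most
$$Bq^4+\tfrac43\Lambda\Gamma h+Be^{-q^2/2}h^{16}\le2\Lambda\Gamma\,2^q .$$
By Step 2, the earlier episodes cost at most $B$ in total.

Let $q_1$ be the smallest $q\ge q_0$ with $2^q\ge3R$. By Steps 3–5, each episode $q\ge q_1$ ends within $n$ rounds with probability at most $1/4$. So episode $q_1+j$ starts by round $n$ with probability at most $4^{-j}$. Since $2^{q_1}\le\max(2^{q_0},6R)$,
$$R_n(\mathrm{BLEND};\nu)\le B+2\Lambda\Gamma\Big(\sum_{q\le q_1}2^q+\sum_{j\ge1}4^{-j}2^{q_1+j}\Big)\le36\Lambda\Gamma R+B .$$
∎
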